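\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Rc{\mathcal{R}}
\def\Vc{\mathcal{V}}
\def\Wc{\mathcal{W}}
\def\Fc{\mathcal{F}}
\def\Nc{\mathcal{N}}
\def\Sbar{\overline{S}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Variables That Survive Every Grouping:\\ Sharp Thresholds for Tuning-Free Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple Grouping (MuG) screens the variables of a sparse linear model by intersecting the supports of group Lasso fits computed under $K$ different partitions. We ask which variables are left as $K$ grows. We answer this for independent Gaussian designs with $p=n^{\gamma+o(1)}$, $\gamma>1$, groups of a fixed size $m$, and a vanishing penalty. The variables that survive \emph{every} grouping are those whose coefficients exceed $\sigma\sqrt{m-1}$ in magnitude, where $\sigma$ is the noise level, and this constant is sharp. Random groupings reach this limit when $\log K\gg n$, but not when $\log K\ll n$. For $\log K\ll n/\log n$, MuG behaves like thresholding an oracle $z$-score at an explicit level determined by $K$. We obtain the number of false positives on the logarithmic scale. It is $n^{1-o(1)}$ for every polynomial $K$, and it reaches zero at $K=n^{(c_\gamma+o(1))\log n}$ for an explicit constant $c_\gamma$.
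\end{abstract}

\begin{IEEEkeywords}
Screening, Group Lasso, Multiple Grouping, Minimum-Norm Interpolation, Phase Transitions
\end{IEEEkeywords}

\section{Introduction}

Suppose that we observe a design matrix $X\in\R^{n\times p}$, with $p\gg n$, and a response
\begin{equation}
y=X\beta^*+w. \label{eq:model}
\end{equation}
The noise $w$ has level $\sigma$, and the unknown vector $\beta^*$ is supported on a set $S^*$ of size $k$. A screening method should return a small set that contains $S^*$.

Vats \cite{vats} proposed the following method, called Multiple Grouping (MuG). Partition the variables into small artificial groups, fit the group Lasso \cite{yuanlin}, repeat with $K$ partitions, and keep the variables that were selected every time. A group Lasso fit stays sparse however small its penalty is, so MuG can be run with no choice of penalty. There remains the choice of $K$. It is observed in \cite{vats} that a small $K$ leaves many false positives, while a large $K$ risks meeting a partition that drops a true variable.

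This raises a question about the group Lasso itself: \emph{which variables are selected no matter how the variables are grouped?} The answer is not evident. With a vanishing penalty each fit interpolates the noise, and a null variable that happens to be highly correlated with $w$ is useful under any typical partition. On the other hand, there are $e^{\Theta(p\log p)}$ partitions, and one exceptional partition suffices to remove a variable. We answer this question, and we describe how the limit is approached.

\subsection{Main Contributions}

We consider independent Gaussian designs and groups of a fixed size $m\ge2$. Write $L=\log(p/n)$.

\smallskip\noindent
\textbf{The Limit of MuG:} The intersection over all groupings thresholds the \emph{true} coefficients at $\sigma\sqrt{m-1}$, up to a factor $1+o(1)$. For pairs, the survivors are the variables whose coefficients exceed the noise level. The threshold does not depend on $n$, $p$ or $k$, and the procedure is not told $\sigma$. Random groupings attain this limit once $\log K\gg n$, and the scale $n$ is optimal.

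\smallskip\noindent
\textbf{The Role of $K$:} For $(\log\log n)^2\ll\log K\ll n/\log n$, MuG agrees with thresholding an oracle $z$-score at $(1+o(1))T_K$, where
\begin{equation}
T_K=\sqrt{2L}+\sqrt{2\log K/L}. \label{eq:TK}
\end{equation}
The number of false positives is $n\exp\{-(1+o(1))(2\sqrt{\log K}+\log K/L)\}$, rounded down. Hence quasi-polynomially many random groupings are necessary and sufficient to remove all false positives, and we find the constant in the exponent.

\subsection{Related Work}

The closest result is Theorem~1 of \cite{vats}. It gives $S^*\subseteq\Sbar$ and $|\Sbar|\le n$ for the output $\Sbar$, assuming restricted strong convexity, nested supports along the regularization path, $K\ll(p/m)^2$, and nonzero coefficients of order at least $\sigma\sqrt{k\log p/n}$. It does not quantify the gain from regrouping. Our design is more special, but our bounds are two-sided and do not assume nested supports. They also show that MuG can return $S^*$ exactly without a bound on $k$ as input; exact recovery is listed as an open direction in \cite[Sec.~VI]{vats}.

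Bolasso \cite{bach} and stability selection \cite{stability} aggregate supports over resampled data. Nir and Keinan \cite{nir} express the expected number of false selections under repeated randomization through the conditional selection probabilities. In MuG the data stay fixed and only the norm changes. The difficulty is to determine conditional probabilities of removal that can be far smaller than any power of $n$.

Each fit that we study is a minimum-norm interpolator. Error bounds for such estimators are given in \cite{wojt,chinot,koehler}, and \cite{chinot} includes the group norm for a prescribed partition. Wang, Donhauser and Yang \cite{wang} found the sharp risk $\sigma^2/L$ of the minimum $\ell_1$-norm interpolator, and Kur and Pathak \cite{kur} refined it by geometric methods. These results concern the error of one fit. We need to control single coordinates of many dependent fits at once, including partitions that are tailored to the data. We are not aware of earlier results of this kind.

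Several of our tools are borrowed. We leave out one column at a time, as in \cite{elkaroui,jm}. Lemma~\ref{lem:repair}(a) is a version of Gluskin's inradius bound \cite{gluskin}. Lemma~\ref{lem:repair}(b) dualizes the restricted eigenvalue inequality of \cite{rwy}, in the spirit of the quotient property \cite{wojt}. Lemma~\ref{lem:shell} uses the convex Gaussian min-max theorem \cite{gordon,toh}, and its first part is a dual, grouped counterpart of the analysis in \cite{wang}. Its second part is an instance of the multiple valley phenomenon \cite{chatterjee}. Lemma~\ref{lem:slice} uses the familiar device of sprinkling.

\subsection{Paper Organization}

\begin{itemize}
\item Section~\ref{sec:setup} defines the procedure and gives two dual tests for selection.
\item Section~\ref{sec:all} identifies the variables that survive every grouping.
\item Section~\ref{sec:K} describes the output as a function of $K$.
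\item Section~\ref{sec:ext} lists what remains open, and Section~\ref{sec:sum} concludes.
\item The appendices contain the proofs of the main results.
\end{itemize}

\section{Tuning-Free MuG and Its Dual}
\label{sec:setup}

Let $V=\{1,\ldots,p\}$, let $X_j$ be the $j$th column of $X$, and let $\|\cdot\|$ be the Euclidean norm. We work under the following conditions, with $n\to\infty$.
\begin{enumerate}[({A}1)]
\item The entries of $X$ are i.i.d.\ $\Nc(0,1)$, the noise $w\sim\Nc(0,\sigma^2I)$ is independent of $X$, $\sigma>0$, and $\beta^*$ is deterministic.
\item The integer $m\ge2$ is fixed and divides $p$, and $\log p/\log n\to\gamma\in(1,\infty)$.
\item $k=o(n/\log n)$.
\end{enumerate}
We write $\Lambda=\sqrt{2L}$, and note that $L\asymp\log n\asymp\log p$. The notation $a\ll b$ means $a=o(b)$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(p^{-C})$ for every $C$. All such estimates below are uniform in the index $j\in V$, so they can be combined over $j$. Positive constants $c,C$ may depend on $m$, $\gamma$ and fixed tolerances.

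\subsection{The Procedure}

A \emph{grouping} is a partition of $V$ into sets of size $m$. Let $\Gc^0$ be the partition into singletons. For a grouping $\Gc$, or for $\Gc=\Gc^0$, let $\widehat S(\Gc)$ be the support of a solution of
\begin{equation}
\min_{\beta}\ \sum_{G\in\Gc}\|\beta_G\|\quad\text{subject to}\quad X\beta=y. \label{eq:primal}
\end{equation}
Our results hold for every choice of solutions. With $\Gc^1,\Gc^2,\ldots$ independent uniform groupings, define
\[
\Sbar_K=\bigcap_{i=0}^K\widehat S(\Gc^i),\qquad
\Sbar_\infty=\widehat S(\Gc^0)\cap\bigcap_{\text{all groupings }\Gc}\widehat S(\Gc).
\]
Problem (\ref{eq:primal}) is the limit of the group Lasso as its penalty decreases to zero. Algorithm~2 of \cite{vats} chooses a penalty that activates $n$ groups, or as many as possible, and Remark~4 there describes this as taking the smallest possible penalty. We take the end of the path as our definition of the tuning-free fit. We do not rescale the columns of $X$.

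\subsection{Two Tests for Selection}

For a family $\Hc$ of disjoint subsets of $V$ covering at least $n$ indices, put
\[
D(\Hc)=\{\nu\in\R^n:\|X_G^T\nu\|\le1\text{ for all }G\in\Hc\},\qquad
\nu(\Hc)=\arg\max_{\nu\in D(\Hc)}\ip{y}{\nu}.
\]
This is the dual of (\ref{eq:primal}) restricted to the groups of $\Hc$, and the two optimal values agree. The maximizer is almost surely unique. Indeed, given $X$, the vector $y$ has a density, and the support function of the compact convex set $D(\Hc)$ is differentiable almost everywhere.

If $j\in G\in\Gc$, we write $\Gc-j$ for the family obtained by deleting $j$ from $G$, and $\Gc-G$ for the family obtained by deleting all of $G$.

\begin{lemma}
\label{lem:test}
Almost surely, the following hold whenever $j\in G\in\Gc$.
\begin{enumerate}[(a)]
\item If $|\ip{X_j}{\nu(\Gc-j)}|>1$, then $j\in\widehat S(\Gc)$.
\item If $\|X_G^T\nu(\Gc-G)\|<1$, then $j\notin\widehat S(\Gc)$.
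\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If a solution of (\ref{eq:primal}) has $\beta_j=0$, then the problems for $\Gc$ and $\Gc-j$ have the same value. Since $D(\Gc)\subseteq D(\Gc-j)$, uniqueness gives $\nu(\Gc-j)=\nu(\Gc)\in D(\Gc)$. This proves (a). In (b), $\nu=\nu(\Gc-G)$ is feasible, hence optimal, for $\Gc$. Every solution $\beta$ then satisfies $\sum_{H\in\Gc}\|\beta_H\|=\ip{y}{\nu}=\sum_{H\in\Gc}\ip{\beta_H}{X_H^T\nu}$, which forces $\beta_G=0$.
\end{IEEEproof}

\section{Variables That Survive Every Grouping}
\label{sec:all}

\begin{theorem}[Limit of MuG]
\label{thm:all}
Assume (A1)--(A3) and fix $\eps\in(0,1)$. The following hold w.o.p.
\begin{enumerate}[(a)]
\item Every $j$ with $|\beta_j^*|\ge(1+\eps)\sigma\sqrt{m-1}$ belongs to $\Sbar_\infty$.
\item If $\log K\gg n$, then no $j$ with $|\beta_j^*|\le(1-\eps)\sigma\sqrt{m-1}$ belongs to $\Sbar_K$. In particular, no such $j$ belongs to $\Sbar_\infty$.
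\item If $\log K\ll n$, then every $j$ with $|\beta_j^*|\ge\eps\sigma$ belongs to $\Sbar_K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:all}.
\end{IEEEproof}

\begin{remark}[Consequences for Screening]
Let $\beta_{\min}=\min_{j\in S^*}|\beta^*_j|$. If $\beta_{\min}\ge(1+\eps)\sigma\sqrt{m-1}$, then $\Sbar_\infty=S^*$ w.o.p., and no rule for choosing groupings can lose a true variable, even if it looks at the data. A coefficient that is a fixed factor below the threshold is eventually lost, although its $z$-score may be of order $\sqrt n$.
\end{remark}

\begin{remark}[Origin of the Constant]
The proof follows a simple picture. Every set $D(\Gc-j)$ lies in a ball of radius about $1/\Lambda$. By grouping together columns that are highly correlated with a direction $v$, one can cut this ball by the half-space $\ip{v}{\nu}\le1/(\sqrt m\Lambda)$, and no deeper cut in a fixed direction is possible. Regrouping can therefore turn the dual solution away from $w+\beta_j^*X_j$ by any angle below $\arccos(m^{-1/2})$. To drop $j$, the dual solution must be almost orthogonal to $X_j$, which takes a turn of $\arctan(|\beta_j^*|/\sigma)$. The two angles agree at $|\beta_j^*|=\sigma\sqrt{m-1}$. The delicate point is that orthogonality is needed to within an angle of order $\sqrt{L/n}$, whereas the cut controls the direction only to within $o(1)$.
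\end{remark}

\section{The Number of Groupings as a Threshold}
\label{sec:K}

An oracle that knows all the other coefficients could test variable $j$ with the score
\begin{equation}
Z_j=\frac{\ip{X_j}{w+\beta_j^*X_j}}{\|w+\beta_j^*X_j\|}. \label{eq:Z}
\end{equation}
The scores of the null variables are i.i.d.\ $\Nc(0,1)$. For small $\beta_j^*/\sigma$, the score is close to $\sqrt n\beta_j^*/\sigma$ plus a standard normal variable. Consider two further conditions.
\begin{enumerate}[({A}1)]
\setcounter{enumi}{3}
\item $k=o(n/\log^3n)$.
\item $(\log\log n)^2\ll\log K\ll n/\log n$.
\end{enumerate}
Recall $T_K$ from (\ref{eq:TK}). Let $F_K=|\Sbar_K\setminus S^*|$ and
\[
\Psi_K=T_K^2/2-L=2\sqrt{\log K}+\frac{\log K}{L}.
\]

\begin{theorem}[Threshold Law]
\label{thm:K}
Assume (A1)--(A5) and fix $\eps\in(0,1)$.
\begin{enumerate}[(a)]
\item W.o.p., $\ \{j:|Z_j|\ge(1+\eps)T_K\}\subseteq\Sbar_K\subseteq\{j:|Z_j|>(1-\eps)T_K\}$.
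\item With probability tending to one, $\ \lfloor ne^{-(1+\eps)\Psi_K}\rfloor\le F_K\le ne^{-(1-\eps)\Psi_K}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor}
Assume (A1)--(A4), fix $\eps\in(0,1)$, and let
\[
c_\gamma=(\gamma-1)\big(\sqrt\gamma-\sqrt{\gamma-1}\big)^2 .
\]
Each of the following holds with probability tending to one.
\begin{enumerate}[(a)]
\item If $\log K\le(1-\eps)c_\gamma\log^2n$, then $F_K\ge n^c$. If $\log K\ge(1+\eps)c_\gamma\log^2n$, then $F_K=0$.
\item If (A5) holds and $\beta_{\min}\ge(1+\eps)\sigma(T_K+\sqrt{2\log k})/\sqrt n$, then $S^*\subseteq\Sbar_K$.
\item If $\log^2n\ll\log K\ll n/\log n$ and $b_K=\sigma\sqrt{2\log K/(nL)}$, then
\[
\{j:|\beta_j^*|\ge(1+\eps)b_K\}\subseteq\Sbar_K\subseteq\{j:|\beta_j^*|>(1-\eps)b_K\}.
\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:K} for both results.
\end{IEEEproof}

\begin{remark}[Origin of $T_K$]
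A typical grouping selects $j$ roughly when $|Z_j+\eta|>\sqrt{2L}$, where $\eta$ is a Gaussian perturbation of variance about $1/L$. We show that the perturbations for different groupings are asymptotically uncorrelated, although all the fits use the same data. The most adverse of $K$ perturbations therefore has size about $\sqrt{2\log K/L}$. The group size does not enter at this order.
\end{remark}

\begin{remark}[Polynomially Many Groupings]
For $K=n^a$ with $a>0$ fixed, $F_K=n\exp\{-(2+o(1))\sqrt{a\log n}\}$. Regrouping thus improves on the bound $n$ by more than any power of $\log n$, but by less than any power of $n$. In this range Corollary~\ref{cor}(b) asks only for $\beta_{\min}$ of order $\sigma\sqrt{\log p/n}$, which is smaller by a factor $\sqrt k$ than the requirement in \cite{vats}.
\end{remark}

\begin{remark}[Adaptive Groupings]
The adaptive rule of \cite{vats}, with groups of size $m$, draws uniformly among the groupings that place no two current survivors together. It can be simulated by drawing uniform groupings and rejecting those that violate this condition. Almost surely there are at most $n$ survivors after the $\ell_1$ step, so each draw is rejected with probability at most $mn^2/p$. If $\gamma>2$, the output after $K$ adaptive steps therefore contains $\Sbar_{2K}$ with probability tending to one. The lower bound in Corollary~\ref{cor}(a) then applies to the adaptive rule as well.
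\end{remark}

\section{Extensions and Future Research}
\label{sec:ext}

\noindent
\textbf{The Remaining Window:} We have not found the sharp threshold when $\log K$ lies between the orders $n/\log n$ and $n$. Theorem~\ref{thm:all} shows that it rises from $o(\sigma)$ to $\sigma\sqrt{m-1}$ on the scale $\log K\asymp n$. Its profile there is a large deviation problem for random partitions.

\smallskip\noindent
\textbf{Other Designs and Penalties:} Our proofs use independent Gaussian columns and the end of the regularization path. Correlated designs and positive penalties are not covered.

\smallskip\noindent
\textbf{Finite Samples:} The arguments require $L=\log(p/n)$ to be large, so convergence is likely to be slow. We make no claim about the accuracy of the formulas at moderate sizes.

\section{Summary}
\label{sec:sum}

For Gaussian designs, the number of groupings in tuning-free MuG acts as a threshold. The threshold starts at $\sqrt{2\log(p/n)}$ on the scale of $z$-scores and passes the largest null score after $n^{(c_\gamma+o(1))\log n}$ groupings. Once $\log K\gg n$, it settles at $\sigma\sqrt{m-1}$ on the scale of the coefficients.

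\appendices

\section{Common Tools}
\label{app:tools}

Fix $j\in V$, and let $X_{-j}$ be $X$ without its $j$th column. Put
\[
r=w+\beta_j^*X_j,\qquad q=\frac r{\|r\|},\qquad \theta=\arctan\frac{\beta_j^*}{\sigma},\qquad R=\frac{\|r\|}{\sqrt{\sigma^2+\beta_j^{*2}}}.
\]
Then $y=r+\sum_{l\ne j}\beta^*_lX_l$ is a function of $(r,X_{-j})$, the matrix $X_{-j}$ is independent of $(r,X_j)$, and $R\sim\chi_n$. Given $r$, we have $X_j\sim\Nc(R\sin\theta\,q,\cos^2\theta\,I)$. Hence
\begin{equation}
X_j=Z_jq+\xi\cos\theta,\qquad Z_j=R\sin\theta+N_j\cos\theta, \label{eq:decomp}
\end{equation}
where, given $(r,X_{-j})$, the variables $N_j\in\R$ and $\xi\in q^\perp$ are independent standard Gaussians. In particular, $Z_j/\sqrt n=\sin\theta+o(1)$ w.o.p.

We use Gaussian concentration throughout. An $s$-Lipschitz function of a standard Gaussian vector has variance at most $s^2$, and it deviates from its mean by more than $sx$ with probability at most $2e^{-x^2/2}$. Integrating the $\chi_m$ density gives, for fixed $m,\ell\ge1$ and $t\to\infty$,
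\begin{equation}
\psi_\ell(t):=\E(\chi_m-t)_+^\ell\sim c_{m,\ell}\,t^{m-2-\ell}e^{-t^2/2}. \label{eq:psi}
\end{equation}
Thus $p\,\psi_2((1+\delta)\Lambda)=o(n)$ for every fixed $\delta>0$.

Call a family $\Hc$ of disjoint subsets of $V\setminus\{j\}$ \emph{admissible} if its sets have size at most $m$, and it covers $S^*\setminus\{j\}$ and at least $p-m$ indices in total. The vector $\nu(\Hc)$ is then a function of $(r,X_{-j})$. We measure the infeasibility of $\nu_0\in\R^n$ by
\[
d_\Hc(\nu_0)^2=\sum_{G\in\Hc}\big(\|X_G^T\nu_0\|-1\big)_+^2 .
\]
The next lemma removes the other signals from the problem, uniformly over all partitions.

\begin{lemma}
\label{lem:repair}
Assume (A1)--(A3) and fix $\delta>0$. On an event that depends only on $X_{-j}$ and holds w.o.p., every admissible $\Hc$ has the following properties.
\begin{enumerate}[(a)]
\item Every $\nu\in D(\Hc)$ has $\|\nu\|\le(1+\delta)/\Lambda$.
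\item For every $\nu_0\in\R^n$ such that $\kappa:=C_0(d_\Hc(\nu_0)+\sqrt k)\sqrt{L/n}\le1$,
\[
\ip{q}{\nu(\Hc)}\ge(1-\kappa)\ip{q}{\nu_0}-\kappa/\Lambda .
\]
Here $C_0$ depends only on $m$ and $\gamma$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $t=\Lambda/(1+\delta)$. For a fixed unit vector $u$ and a fixed set of at least $p-m$ columns, the probability that all of them satisfy $|\ip{X_l}{u}|\le t+1$ is at most $\exp(-n^{1+c})$. Take a union bound over the $O(p^m)$ sets and over a $1/(2\sqrt n)$-net of the sphere of size $e^{O(n\log n)}$. W.o.p.\ all columns have norm at most $2\sqrt n$. So for every unit $u$, each of the sets contains a column with $|\ip{X_l}{u}|>t$. This gives (a).

(b) By \cite[Thm.~1]{rwy}, with probability at least $1-Ce^{-cn}$, every $v\in\R^{p-1}$ satisfies
\[
\|X_{-j}v\|/\sqrt n\ge\tfrac14\|v\|-9\sqrt{\log p/n}\,\|v\|_1 .
\]
Let $B$ be the union of the groups of $\Hc$ that meet $S^*$. Since $\|v_B\|_1\le\sqrt{mk}\|v\|$, (A3) gives, for large $n$,
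\[
\|v\|\le8\|X_{-j}v\|/\sqrt n+72\sqrt{\log p/n}\,\|v_{B^c}\|_1 .
\]
Both sides are support functions of compact convex sets. The resulting inclusion of sets says that every $f\in\R^{p-1}$ can be written as
\begin{equation}
f=X_{-j}^Th+f',\qquad\|h\|\le\frac{8\|f\|}{\sqrt n},\qquad f'_B=0,\qquad\|f'\|_\infty\le72\|f\|\sqrt{\frac{\log p}n}. \label{eq:kashin}
\end{equation}
Write $\nu=\nu(\Hc)$, and let $a_G$ be the projection of $X_G^T\nu_0$ onto the unit ball. Define
\[
f_G=\begin{cases}X_G^T\nu-(1-\kappa)X_G^T\nu_0,&G\subseteq B,\\(1-\kappa)(a_G-X_G^T\nu_0),&\text{for the other }G\in\Hc,\end{cases}
\]
and set the remaining coordinates to zero. Then $\|f\|\le d_\Hc(\nu_0)+2\sqrt k$. If $C_0$ is large enough, (\ref{eq:kashin}) gives $\sqrt m\|f'\|_\infty\le\kappa$ and $\|h\|\le\kappa/\Lambda$.

The vector $\nu'=(1-\kappa)\nu_0+h$ satisfies $X_B^T\nu'=X_B^T\nu$, and $\|X_G^T\nu'\|\le(1-\kappa)+\kappa$ on the other groups. So $\nu'\in D(\Hc)$ and $\ip{y}{\nu-\nu'}\ge0$. As $y-r$ lies in the column span of $X_B$, it follows that $\ip{q}{\nu}\ge\ip{q}{\nu'}$.
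\end{IEEEproof}

A variable is dropped only if an inner product is close to zero, and overshooting does not help. The following lemma shows that a Gaussian process whose minimum reaches zero also takes a value near zero.

\begin{lemma}
\label{lem:hit}
Let $Y_i=a_i+\ip{\zeta}{v_i}$ be finitely many random variables, where $\zeta$ is a standard Gaussian vector, $a_i\ge0$ and $\|v_i\|\le s$. If $b\ge0$ and $\E\min_iY_i\le b$, then for all $x\ge0$,
\[
\Pr\big(\min\nolimits_i|Y_i|>b+2s+sx\big)\le2e^{-x^2/2}.
\]
\end{lemma}
\begin{IEEEproof}
Each $M_l=\min_{i\le l}Y_i$ is $s$-Lipschitz in $\zeta$. Take the first $l$ with $\E M_l\le b$. If $l=1$, then $\E M_l\ge0$. Otherwise $\E M_{l-1}\ge0$ and $a_l\ge0$, so $M_l\ge-|M_{l-1}-\E M_{l-1}|-|Y_l-a_l|$, and therefore $\E M_l\ge-2s$. In both cases $|\E M_l|\le b+2s$. Now use $\min_i|Y_i|\le|M_l|$ and concentration.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:all}}
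\label{app:all}

Let $\phi_m=\arccos(m^{-1/2})=\arctan\sqrt{m-1}$. It suffices to prove each claim w.o.p.\ for a fixed $j$. By symmetry we take $\theta\ge0$.

\subsection{Parts (a) and (c)}

The vector $g=X_{-j}^Tq$ is standard Gaussian. Fix a small $\delta>0$ and let $t=(1+\delta)\sqrt m\Lambda$. Every admissible $\Hc$ satisfies
\[
t^2d_\Hc(q/t)^2\le m\sum_{l\ne j}\big(|g_l|-(1+\delta)\Lambda\big)_+^2 .
\]
The right side has mean $o(n)$, and its square root is $\sqrt m$-Lipschitz. So it is $o(n)$ w.o.p., and Lemma~\ref{lem:repair} applies to $\nu_0=q/t$ with $\kappa=o(1)$. Simultaneously for all groupings $\Gc$ and for $\Gc^0$, the vector $\nu=\nu(\Gc-j)$ thus satisfies
\begin{equation}
\ip{q}{\nu}\ge(1-o(1))/t,\qquad\|\nu\|\le(1+\delta)/\Lambda. \label{eq:angle}
\end{equation}
Hence the angle between $q$ and $\nu$ is at most $\phi_m+O(\delta)$. By (\ref{eq:decomp}), the angle between $X_j$ and $q$ is $\pi/2-\theta+o(1)$ w.o.p. In part (a), $\theta-\phi_m$ is bounded below by a positive constant. For small $\delta$, the angle between $X_j$ and $\nu$ is therefore at most $\pi/2-c$. As $\|\nu\|\ge(1-o(1))/t$, we get $\ip{X_j}{\nu}\ge c'\sqrt{n/L}>1$. Lemma~\ref{lem:test}(a) proves part (a).

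For part (c), take $t=(1+\delta)\Lambda$ instead. Given $\Gc^i$, the quantity $t\,d_{\Gc^i-j}(q/t)$ is $1$-Lipschitz in $g$, with mean at most $\sqrt{p\psi_2(t)}$. W.o.p.\ its maximum over $0\le i\le K$ is at most
\[
\sqrt{p\psi_2(t)}+\sqrt{2\log(K+1)}+n^{1/4}=o(\sqrt n).
\]
So (\ref{eq:angle}) holds for these $K+1$ partitions with the new $t$, and the angle between $q$ and $\nu$ is $O(\sqrt\delta)$. Since $\theta\ge\arctan\eps$, we conclude as before.

\subsection{Steering the Dual Solution}

For the rest of this appendix, assume $\log K\gg n$. We condition on $r$, with $|R-\sqrt n|\le n^{1/4}$. This event holds w.o.p., and all estimates are uniform on it. Fix a set $P$ of $m-1$ indices outside $S^*\cup\{j\}$, put $G_0=P\cup\{j\}$, and let
\[
\Vc_0=\{\nu(\Gc^i-G_0):1\le i\le K,\ G_0\in\Gc^i\}\cap\{\nu:0<\|\nu\|\le L^{-1/2}\}.
\]
Given $r$, this set is independent of the columns indexed by $G_0$.

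Write $\bar\nu=\nu/\|\nu\|$. Call a random finite subset $\Vc$ of $\{0<\|\nu\|\le L^{-1/2}\}$ \emph{rich} if the following holds for each fixed $\delta>0$. Uniformly over deterministic unit vectors $u$ with $\ip qu\ge m^{-1/2}+\delta$, w.o.p.\ some $\nu\in\Vc$ has $\|\bar\nu-u\|\le\delta$.

\begin{lemma}
\label{lem:rich}
The set $\Vc_0$ is rich.
\end{lemma}
\begin{IEEEproof}
Fix $\delta$ and $u$. The angle between $q$ and $u$ is at most $\phi_m-\delta$. Rotating $u$ through $q$ by the angle $\phi_m$ gives a unit vector $v$ with
\[
\ip uv=m^{-1/2},\qquad q=a_1u+a_2v,\qquad a_1\ge\sin\delta,\quad0\le a_2\le1 .
\]
Fix a small $\eta>0$, and choose an integer $M$ with $n/L\ll M\ll\min\{n,\log K/L\}$.

\emph{Planted groups.} For $l\notin G_0$, let $\alpha_l=\ip{X_l}{v}$ and $g_l=\ip{X_l}{u}$. The number of $l$ with $(1-\eta)\Lambda\le\alpha_l\le\Lambda$ is binomial with mean at least $n^{1+c}$, so w.o.p.\ it exceeds $mM$. Let $A$ consist of the first $mM$ such indices, split consecutively into groups $A_1,\ldots,A_M$. These choices depend only on $\alpha$.

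Consider $\bar X=(M\sqrt m)^{-1}\sum_{l\in A}X_l$. We have $\ip{\bar X}{v}\ge(1-\eta)\sqrt m\Lambda$. Given $\alpha$, the component of $\bar X$ in $v^\perp$ is centered Gaussian with covariance $I/M$. W.o.p.\ its norm is at most $2\sqrt{n/M}=o(\Lambda)$. If an admissible $\Hc$ contains $A_1,\ldots,A_M$, then Cauchy--Schwarz in each group gives $\ip{\bar X}{\nu}\le1$ on $D(\Hc)$. Together with Lemma~\ref{lem:repair}(a), this yields
\begin{equation}
\|\Lambda\nu\|\le1+\eta,\qquad\ip{v}{\Lambda\nu}\le m^{-1/2}+O(\eta)\qquad\text{for all }\nu\in D(\Hc). \label{eq:cut}
\end{equation}

\emph{The other groups.} Let $t=(1+\eta)\Lambda$ and
\[
U^2=\binom{p-m-1}{m-1}^{-1}\sum_{G\subseteq V\setminus G_0,\ |G|=m}(\|g_G\|-t)_+^2 .
\]
Then $U$ is $1$-Lipschitz in $g$ and $\E U^2\le p\psi_2(t)$, so $U=o(\sqrt n)$ w.o.p. Call a grouping \emph{suitable} if it contains $G_0,A_1,\ldots,A_M$, and the sum of $(\|g_G\|-t)_+^2$ over its other groups is at most $4U^2$.

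Condition on the data. A uniform grouping contains the $M+1$ prescribed groups with probability at least $p^{-m(M+1)}=K^{-o(1)}$. Given that it does, each $m$-set of the remaining indices is a group with probability at most $2/\binom{p-m-1}{m-1}$, because $M=o(p)$. By Markov's inequality, the grouping is then suitable with probability at least $1/2$. Hence w.o.p.\ one of $\Gc^1,\ldots,\Gc^K$ is suitable.

\emph{Location of the optimum.} Write $g_l=m^{-1/2}\alpha_l+h_l$, where the $h_l$ are i.i.d.\ centered Gaussians of variance less than one, independent of $\alpha$. On a planted group, $\|g_G\|\le\Lambda+\|h_G\|$. Also $\|h_A\|=o(\sqrt n)$ w.o.p., since $M=o(n)$. Every suitable $\Gc$ therefore satisfies
\[
t\,d_{\Gc-G_0}(u/t)\le2U+\|h_A\|=o(\sqrt n).
\]
By Lemma~\ref{lem:repair}(b), the vector $\nu=\nu(\Gc-G_0)$ obeys
\[
\ip{q}{\Lambda\nu}\ge\ip qu-O(\eta)=a_1+a_2m^{-1/2}-O(\eta).
\]
Subtracting $a_2$ times the second inequality in (\ref{eq:cut}) gives $\ip{u}{\Lambda\nu}\ge1-O(\eta/\delta)$. Since $\|\Lambda\nu\|\le1+\eta$, a small enough $\eta$ ensures $\nu\in\Vc_0$ and $\|\bar\nu-u\|\le\delta$.
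\end{IEEEproof}

\subsection{From Approximate to Almost Exact Orthogonality}

\begin{lemma}
\label{lem:slice}
Let $\Vc$ be rich. Let $x\sim\Nc(\mu,\rho^2I)$ be independent of $\Vc$, where $m^{-1/2}\le\rho\le1$ and $\|\mu\|^2+\rho^2n=(1+o(1))n$. Fix a unit vector $u_0$, and let $\pi(x)$ be the normalized projection of $u_0$ onto $x^\perp$. Suppose that $\ip{q}{\pi(x)}\ge m^{-1/2}+\delta$ w.o.p., for a fixed $\delta\in(0,1)$. Then w.o.p.\ some $\nu\in\Vc$ satisfies
\[
\|\bar\nu-\pi(x)\|\le\delta\qquad\text{and}\qquad|\ip x\nu|\le1/(2m).
\]
\end{lemma}
\begin{IEEEproof}
Fix a small $\eta\in(0,1/4)$ with $\eta<\rho$. Write $x=x'+\eta\zeta$, where $x'\sim\Nc(\mu,(\rho^2-\eta^2)I)$, $\zeta\sim\Nc(0,I)$ and $\Vc$ are independent. Put $u=\pi(x')$. W.o.p.,
\[
\|x'\|^2=(1-\eta^2+o(1))n,\quad\|\zeta\|^2=(1+o(1))n,\quad\ip{\zeta}{x'}=o(n),\quad\ip\zeta u=o(\sqrt n),
\]
and $|\ip{x}{u_0}|/\|x\|\le\sqrt{1-1/m}+o(1)$. The last bound keeps the projection of $u_0$ away from zero. So $\|u-\pi(x)\|\le C\eta\le\delta/4$ for small $\eta$.

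Let $\delta_1=\delta/20$, and let $u'$ be the normalization of
\[
u''=u+\frac{\delta_1}{\sqrt n}\Big(\frac\eta2x'-\zeta\Big).
\]
Then $\|u''-u\|\le\delta/10$ and $\|u'-u\|\le\delta/5$, so $\ip{q}{u'}\ge m^{-1/2}+\delta/2$. Since $u\perp x'$, we have
\[
\ip{x'}{u''}=\big(\tfrac12(1-\eta^2)+o(1)\big)\delta_1\eta\sqrt n,\qquad\ip{x}{u''}=\ip{x'}{u''}-(1+o(1))\delta_1\eta\sqrt n .
\]
Thus $\ip{x'}{u'}\ge\delta_1\eta\sqrt n/3$ and $\ip{x}{u'}\le-\delta_1\eta\sqrt n/3$. The vector $u'$ is independent of $\Vc$. By richness, w.o.p.\ some $\nu\in\Vc$ has $\|\bar\nu-u'\|\le\delta_1\eta/10$. Because $\|x\|,\|x'\|\le2\sqrt n$, this $\nu$ satisfies $\ip{x'}\nu>0>\ip x\nu$.

Now consider the set
\[
\Wc=\{\nu\in\Vc:\|\bar\nu-u\|\le\delta/2,\ \ip{x'}\nu\ge0\},
\]
which is determined by $(\Vc,x')$. We have shown that w.o.p.\ it is nonempty and $\min_{\nu\in\Wc}\ip x\nu<0$. By Markov's inequality, w.o.p.\ the conditional probability of this event given $(\Vc,x')$ exceeds $1/2$. The minimum is $s$-Lipschitz in $\zeta$, with $s=\eta/\sqrt L$. Its conditional median is then nonpositive, so its conditional mean is at most $s$.

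Apply Lemma~\ref{lem:hit} to the variables $\ip{x'}{\nu}+\ip{\zeta}{\eta\nu}$, $\nu\in\Wc$, with $b=s$. It gives
\[
\min_{\nu\in\Wc}|\ip x\nu|\le3s+\frac1{4m}\le\frac1{2m},
\]
except with conditional probability $2\exp\{-L/(32m^2\eta^2)\}$. Every $\nu\in\Wc$ has $\|\bar\nu-\pi(x)\|\le\delta$. The conclusion of the lemma does not involve $\eta$, which can be arbitrarily small, and $L\asymp\log p$. So the conclusion holds w.o.p.
\end{IEEEproof}

\subsection{Part (b)}

Suppose that $\Vc$ is rich and independent of a standard Gaussian column $X_l$. For any fixed $u_0$ we have $\|\pi(X_l)-u_0\|=o(1)$ w.o.p. The estimates in Lemma~\ref{lem:slice} are uniform in $u_0$, so the set $\{\nu\in\Vc:|\ip{X_l}{\nu}|\le1/(2m)\}$ is again rich. Starting from Lemma~\ref{lem:rich} and treating the indices of $P$ one at a time, we find that
\[
\Vc_1=\{\nu\in\Vc_0:\|X_P^T\nu\|_\infty\le1/(2m)\}
\]
is rich. Given $r$, it is independent of $X_j$.

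The hypothesis of part (b) gives $\cos\theta\ge m^{-1/2}+2\delta$ for a fixed $\delta>0$. Apply Lemma~\ref{lem:slice} to $\Vc_1$ with $x=X_j$, $\mu=R\sin\theta\,q$, $\rho=\cos\theta$ and $u_0=q$. Its hypothesis holds because, w.o.p.,
\[
\ip{q}{\pi(X_j)}=\big(1-Z_j^2/\|X_j\|^2\big)^{1/2}=\cos\theta+o(1).
\]
We obtain $i\le K$ with $G_0\in\Gc^i$ and $\|X_{G_0}^T\nu(\Gc^i-G_0)\|\le\sqrt m/(2m)<1$. By Lemma~\ref{lem:test}(b), $j\notin\Sbar_K$. Since $\Sbar_\infty\subseteq\Sbar_K$ for every $K$, the proof is complete. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:K} and Corollary~\ref{cor}}
\label{app:K}

\subsection{Nearly Optimal Dual Vectors}

We use the following form of the convex Gaussian min-max theorem \cite[Thm.~II.1 and (21)]{toh}. Let $H,h,h'$ be an independent standard Gaussian matrix and vectors, let $\Omega,\Omega'$ be compact, and let $\varphi$ be continuous. Put
\begin{align*}
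\Phi&=\min_{z\in\Omega}\max_{\lambda\in\Omega'}\ \ip{\lambda}{Hz}+\varphi(z,\lambda),\\
\Phi'&=\min_{z\in\Omega}\max_{\lambda\in\Omega'}\ \|z\|\ip h\lambda+\|\lambda\|\ip{h'}z+\varphi(z,\lambda).
\end{align*}
Then $\Pr(\Phi<x)\le2\Pr(\Phi'\le x)$ for all $x$. If the sets are convex and $\varphi$ is convex-concave, then also $\Pr(\Phi>x)\le2\Pr(\Phi'\ge x)$.

In this subsection $q$ is a fixed unit vector, the columns of $X$ are independent standard Gaussians, and $m=1$ is allowed. Define $\tau$ by $(p/m)\psi_2(\tau)=n/(eL)$. By (\ref{eq:psi}), $\tau^2=2L+O(\log L)$. For $a\in\R$, consider the closed convex set
\[
Q_\Hc(a)=\{z\in q^\perp:\|X_G^T(q+z)\|^2\le\tau^2+2a\text{ for all }G\in\Hc\}.
\]

\begin{lemma}
\label{lem:shell}
For every $\delta\in(0,1)$ there are $a,c>0$ with the following property. Let $\Hc$ and $\Hc'$ each be a deterministic family of $p/m$ or $p/m-1$ disjoint $m$-sets. For large $n$, with probability at least $1-e^{-cn/L}$:
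\begin{enumerate}[(a)]
\item $Q_\Hc(-a)=\emptyset$, $Q_\Hc(a/2)\ne\emptyset$, and $\big|L\|z\|^2-1\big|\le\delta$ for all $z\in Q_\Hc(a)$.
\item If $m\ge2$ and $|\Hc\cap\Hc'|\le n$, then $L|\ip z{z'}|\le\delta$ for all $z\in Q_\Hc(a)$ and $z'\in Q_{\Hc'}(a)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In this proof, call an event \emph{likely} if it fails with probability at most $e^{-cn/L}$ for some $c>0$ and all large $n$.

\emph{Reduction to one dimension.} Let $g=X^Tq$, which is independent of the action of $X^T$ on $q^\perp$. Restrict all vectors to the indices covered by $\Hc$. Let $t^2=\tau^2+2a$, and let $\mathcal C$ be the product over $G\in\Hc$ of balls of radius $t$. For a compact, rotation invariant $\Omega\subset q^\perp$,
\[
\Phi=\min_{z\in\Omega}\operatorname{dist}(g+X^Tz,\mathcal C)=\min_{z\in\Omega}\max_{\|\lambda\|\le1}\ \ip{\lambda}{g+X^Tz}-t\sum_G\|\lambda_G\|
\]
vanishes exactly when $Q_\Hc(a)$ meets $\Omega$. Its auxiliary value is $\Phi'=\min_{z\in\Omega}f(\|z\|)_+$, where
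\[
f(s)=\max_{\|\lambda\|=1}\Big\{\ip\lambda{g+sh}-t\sum_G\|\lambda_G\|\Big\}-s\|h'\| .
\]
The function $f$ is convex, and the maximum in it equals $\operatorname{dist}(g+sh,\mathcal C)$ whenever this distance is positive. Apply the min-max theorem given $g$, and let its level decrease to zero. This gives $\Pr(\Phi=0)\le2\Pr(\Phi'=0)$ and, for convex $\Omega$, $\Pr(\Phi>0)\le2\Pr(\Phi'>0)$.

Take $s=x/\sqrt L$ with $x>0$ fixed. Then $t^2/(1+s^2)=\tau^2+2a-2x^2+o(1)$, and (\ref{eq:psi}) gives
\begin{equation}
\E\operatorname{dist}(g+sh,\mathcal C)^2=|\Hc|(1+s^2)\,\psi_2\Big(\frac t{\sqrt{1+s^2}}\Big)=(1+o(1))\frac nL\,e^{x^2-1-a}. \label{eq:mean}
\end{equation}
The distance is $\sqrt{1+s^2}$-Lipschitz in $(g,h)$, and $\|h'\|\sim\chi_{n-1}$. So, for any fixed tolerance, it is likely that
\begin{equation}
\sqrt{L/n}\;f(x/\sqrt L)\quad\text{is within that tolerance of}\quad e^{(x^2-1-a)/2}-x. \label{eq:limit}
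\end{equation}
By convexity, finitely many such estimates make (\ref{eq:limit}) uniform on any compact subset of $(0,\infty)$. The limit has the sign of $J(x^2)-a$, where $J(u)=u-1-\log u$ is nonnegative and vanishes only at $u=1$.

\emph{Part (a).} Take any $0<a<\min\{J(1-\delta),J(1+\delta)\}$, and put $s_0=L^{-1/2}$ and $s_\pm=\sqrt{(1\pm\delta)/L}$. It is likely that $f(s_0)<0<f(s_\pm)$, and convexity then gives $f>0$ on $[0,s_-]$. So it is likely that $Q_\Hc(a)$ meets the ball of radius $s_0$, and misses both the ball of radius $s_-$ and the sphere of radius $s_+$. Being convex, it then lies in the shell $s_-\le\|z\|\le s_+$. The same argument with $a/2$ shows that $Q_\Hc(a/2)\neq\emptyset$ is likely. With $-a$ in place of $a$, the limit in (\ref{eq:limit}) is positive throughout the shell. So it is likely that $Q_\Hc(-a)$ misses the shell. As $Q_\Hc(-a)\subseteq Q_\Hc(a)$, it is then empty.

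\emph{Part (b): separating the two families.} Define
\[
\Rc=\{G\in\Hc:\|g_G\|>\|g_{G'}\|\text{ for every }G'\in\Hc'\text{ that meets }G\},
\]
and define $\Rc'\subseteq\Hc'$ symmetrically. These families are determined by $g$, and they use disjoint sets of columns. We claim that (\ref{eq:limit}) remains likely with $\Rc$ in place of $\Hc$. The squared distance is now $\sum_{G\in\Hc}W_G$, where
\[
W_G=\mathbf 1\{G\in\Rc\}\,(\|g_G+sh_G\|-t)_+^2 .
\]
The upper bound is inherited from $\Hc$, so only the lower bound needs proof.

Let $G\in\Hc\setminus\Hc'$. At most $m$ groups $G'\in\Hc'$ meet $G$, and each of them misses some $l\in G$. The inequality $\|g_{G'}\|\ge\|g_G\|$ forces $\|g_{G'\setminus G}\|\ge|g_l|$. With $\omega$ an independent uniform unit vector in $\R^m$, this shows that
\[
\Pr\big(G\notin\Rc\ \big|\ \|g_G\|=u\big)\le m\,\Pr(\chi_m\ge u|\omega_1|)\longrightarrow0\qquad(u\to\infty).
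\]
The expectation of $(\|g_G+sh_G\|-t)_+^2$ over $h$ depends only on $\|g_G\|$. The event $\|g_G\|\le t/2$ contributes at most $e^{-cL^2}$ to its full expectation, which is of order $e^{-L}/L$. Hence $\E W_G=(1-o(1))\E(\|g_G+sh_G\|-t)_+^2$. Since $n=o(p)$, the sum $\sum_G\E W_G$ has the asymptotics (\ref{eq:mean}). Moreover, (\ref{eq:psi}) with $\ell=4$ gives $\sum_G\E W_G^2=O(n/L^2)$.

Join two groups of $\Hc$ if some group of $\Hc'$ meets both. This graph has degree less than $m^2$, so it has a proper coloring with $m^2$ colors. Within a color class the $W_G$ depend on disjoint coordinates and are independent. Independent nonnegative variables satisfy
\[
\Pr\Big(\sum(\E W_G-W_G)\ge u\Big)\le\exp\Big(-\frac{u^2}{2\sum\E W_G^2}\Big),
\]
by the Chernoff bound and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Apply this to each class, with $u$ an arbitrarily small fixed multiple of $n/L$. The failure probability is at most $e^{-cn}$, and the claim follows. The same holds for $\Rc'$.

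\emph{Part (b): conclusion.} Fix $\delta_0\in(0,\delta)$ and take $0<a<\min J(1\pm\delta_0)$. The min-max theorem was applied given $g$, so the argument for (a) applies to $\Rc$ and $\Rc'$. It is therefore likely that $Q_\Rc(a)$ and $Q_{\Rc'}(a)$ are nonempty and lie in the shell $|L\|z\|^2-1|\le\delta_0$. By the parallelogram law, a convex subset of this shell has diameter at most $\sqrt{8\delta_0/L}$.

Let $z_*$ and $z_*'$ be the points of least norm in these two sets, taken to be zero if a set is empty. Given $g$, they depend on disjoint columns, so they are independent. Their conditional laws are invariant under rotations of $q^\perp$. Thus $|\ip{z_*}{z_*'}|\le\delta_0\|z_*\|\|z_*'\|$ is likely. Since $Q_\Hc(a)\subseteq Q_\Rc(a)$ and $Q_{\Hc'}(a)\subseteq Q_{\Rc'}(a)$, all $z,z'$ as in (b) satisfy $L|\ip z{z'}|\le C\sqrt{\delta_0}$, with an absolute constant $C$. A small enough $\delta_0$ finishes the proof.
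\end{IEEEproof}

\subsection{Survival of One Variable}

Return to the notation of Appendix~\ref{app:tools}. Let $\Delta=\sqrt{2\log K/L}$, so that $T_K=\Lambda+\Delta$. Let $\Fc$ be the $\sigma$-field generated by $r$, $X_{-j}$, $Z_j$ and the groupings.

\begin{lemma}
\label{lem:one}
Assume (A1)--(A5) and fix $\delta\in(0,1/4)$. On an event in $\Fc$ that holds w.o.p.,
\begin{align}
\Pr(j\notin\Sbar_K\mid\Fc)&\le4\exp\Big\{-\frac L4\big(|Z_j|-\Lambda-(1+\delta)\Delta\big)_+^2\Big\},\label{eq:keep}\\
\Pr(j\in\Sbar_K\mid\Fc)&\le2\exp\Big\{-\frac L4\min\Big\{\frac\Lambda2,\big(\Lambda+(\cos\theta-\delta)\Delta-|Z_j|\big)_+\Big\}^2\Big\}.\label{eq:drop}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $G_i$ be the group of $j$ in $\Gc^i$, and put $P_i=G_i\setminus\{j\}$ and $\Hc_i=\Gc^i-G_i$. Two independent uniform groupings share at least $n$ groups with probability at most $\binom{p/m}{n}(2/p)^n\le(e/n)^n$. Since $\log K=o(n/L)$, Lemma~\ref{lem:shell} with tolerance $\delta_1=\delta/4$ holds w.o.p.\ for all $\Hc_i$, and for all pairs $\Hc_i,\Hc_{i'}$ with $1\le i<i'\le K$. For $i=0$ we use group size one and the corresponding $\tau$.

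\emph{Shape of the dual solutions.} Apply Lemma~\ref{lem:shell}(a) also to each $\Gc^i$, with $X_j$ replaced by an independent Gaussian column, and then discard that column. W.o.p.\ each $D(\Gc^i-j)$ thus contains a vector $\nu_0$ with $\ip q{\nu_0}=(\tau^2+a)^{-1/2}$. By (A4), Lemma~\ref{lem:repair}(b) applies with $\kappa=o(1/L)$, and it gives $\ip{q}{\nu(\Gc^i-j)}\ge(\tau^2+2a)^{-1/2}$. We may therefore write
\[
\nu(\Gc^i-j)=(q+z_i)/t_i,\qquad z_i\in Q_{\Hc_i}(a),\qquad t_i>0,\qquad\tau^2-2a<t_i^2\le\tau^2+2a,
\]
where the lower bound on $t_i^2$ follows from $Q_{\Hc_i}(-a)=\emptyset$. If $P_i\cap S^*=\emptyset$, then $\Hc_i$ is admissible. The same argument then gives $\nu(\Hc_i)=(q+z_i')/t_i'$, where $z_i'$ and $t_i'$ satisfy the same conditions. In particular,
\[
\|z_i\|,\|z_i'\|\le s:=\sqrt{(1+\delta_1)/L},\qquad t_i,t_i'=\Lambda+O(\log L/\sqrt L).
\]
By (A5), $\log L/\sqrt L=o(\Delta)$. All these vectors and numbers are $\Fc$-measurable, while $\xi$ is standard Gaussian on $q^\perp$ given $\Fc$.

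\emph{Proof of (\ref{eq:keep}).} By Lemma~\ref{lem:test}(a) and (\ref{eq:decomp}), $j$ survives if $|Z_j|-\max_i|\ip\xi{z_i}|>\max_it_i$. For $x\ge0$, a union bound gives
\[
\Pr\Big(\max_{0\le i\le K}|\ip\xi{z_i}|>s\sqrt{2\log K}+sx\ \Big|\ \Fc\Big)\le4e^{-x^2/2}.
\]
Here $s\sqrt{2\log K}\le(1+\delta_1)\Delta$ and $s^2\le2/L$. Take $sx=|Z_j|-\Lambda-(1+\delta)\Delta$ when this is positive. Otherwise (\ref{eq:keep}) is trivial.

\emph{Groupings with weak partners.} Let $I$ be the set of $i\in\{1,\ldots,K\}$ such that
\[
P_i\cap S^*=\emptyset,\qquad\|X_{P_i}^Tq\|^2\le\log L,\qquad\|X_{P_i}^Tz_i'\|^2\le\log L .
\]
We show that $|I|\ge K/2$ w.o.p. We have $\|X_{-j}^Tq\|^2\le2p$ w.o.p. Given such data, the first two conditions hold independently over $i$, each time with probability $1-o(1)$ by Markov's inequality. So they hold for at least $3K/4$ indices, except with probability $e^{-cK}$, and $K\gg\log p$ by (A5).

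Given a grouping with $P_i\cap S^*=\emptyset$, the columns $X_{P_i}$ are independent of $q$ and $\nu(\Hc_i)$. Consider the event that $P_i\cap S^*=\emptyset$, that $z_i'$ is defined and has norm at most $s$, and that the third condition fails. Its probability is at most $e^{-cL\log L}$. By Markov's inequality, w.o.p.\ fewer than $K/4$ of these events occur. Hence $|I|\ge K/2$ w.o.p.

\emph{Proof of (\ref{eq:drop}).} By symmetry, assume $Z_j\ge0$. Put $Y_i=Z_j+\cos\theta\ip\xi{z_i'}$ for $i\in I$. By Lemma~\ref{lem:test}(b), $j$ is dropped if $Y_i^2+4\log L<t_i'^2$ for some $i\in I$. For this it suffices that
\begin{equation}
\min_{i\in I}|Y_i|<\Lambda-C\log L/\sqrt L. \label{eq:suff}
\end{equation}
Lemma~\ref{lem:shell} gives $\|z_i'-z_{i'}'\|^2\ge2(1-2\delta_1)/L$ for distinct $i,i'\in I$. Comparing with independent Gaussians through the Sudakov--Fernique inequality, we get
\[
\E\Big[\max_{i\in I}\ip\xi{z_i'}\ \Big|\ \Fc\Big]\ge(1-o(1))\sqrt{\frac{1-2\delta_1}{L}}\sqrt{2\log(K/2)}\ge(1-\delta/2)\Delta .
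\]
So Lemma~\ref{lem:hit} applies with $b=(Z_j-(\cos\theta-\delta/2)\Delta)_+$. Take $sx$ to be the minimum that appears in (\ref{eq:drop}), which we may assume is positive. Then $b+sx\le\max\{\Lambda/2,\Lambda-\delta\Delta/2\}$. For large $n$, the quantity $b+2s+sx$ is therefore below the right side of (\ref{eq:suff}), and (\ref{eq:drop}) follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:K}}

Use Lemma~\ref{lem:one} with $\delta=\eps/6$.

(a) If $|Z_j|\ge(1+\eps)T_K$, the bound (\ref{eq:keep}) is at most $4e^{-\eps^2L^2/2}$. Suppose instead that $|Z_j|\le(1-\eps)T_K$. Since $T_K=o(\sqrt n)$ and $Z_j/\sqrt n=\sin\theta+o(1)$ w.o.p., we may assume $\cos\theta\ge1-\delta$. The bound (\ref{eq:drop}) is then at most $2e^{-cL^2}$. A union bound over $j$ proves (a).

(b) For a null variable, $\theta=0$ and $Z_j\sim\Nc(0,1)$. For $T>0$, a Gaussian integral gives
\[
\E e^{-\frac L4(T-|Z_j|)_+^2}\le\Pr(|Z_j|>T)+2\E e^{-\frac L4(T-Z_j)^2}\le4e^{-(1-2/L)T^2/2}.
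\]
Take $T=\Lambda+(1-\delta)\Delta$, so that $T^2/2\ge L+(1-\delta)^2\Psi_K$. Summing (\ref{eq:drop}) over the null variables yields
\[
\E F_K\le o(1)+Cne^{-(1-3\delta)\Psi_K}.
\]
Since $F_K$ is an integer, $\Pr(F_K>x)\le\E F_K/\max\{x,1\}$ for $x>0$. As $\Psi_K\to\infty$, the upper bound follows.

For the lower bound, we may assume $ne^{-(1+\eps)\Psi_K}\ge1$. Take $T=\Lambda+(1+2\delta)\Delta$. Then $T^2/2\le L+(1+2\delta)^2\Psi_K$, and $\log T=o(\Psi_K)$ by (A5). The number of null variables with $|Z_j|\ge T$ is binomial, with mean
\[
\mu\ge c\,p\,T^{-1}e^{-T^2/2}\ge ne^{-(1+5\delta)\Psi_K}\gg ne^{-(1+\eps)\Psi_K}\ge1 .
\]
It exceeds $\mu/2$ with probability tending to one. By (\ref{eq:keep}), the expected number of these variables that are dropped is at most $4\mu K^{-\delta^2/2}+o(1)=o(\mu)$. Hence $F_K\ge\mu/4$ with probability tending to one. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}

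If $\log K\sim x\log^2n$ with $x>0$, then $\Psi_K\sim\big(2\sqrt x+x/(\gamma-1)\big)\log n$. The factor in parentheses is increasing in $x$ and equals one at $x=c_\gamma$. Part (a) follows from Theorem~\ref{thm:K}(b) at $x=(1\pm\eps)c_\gamma$, because $F_K$ is nonincreasing in $K$.

For (b) and (c) we use (\ref{eq:decomp}). W.o.p., $R=(1+o(1))\sqrt n$ for all $j$. Also, $|\sin\theta|$ is increasing in $|\beta_j^*|/\sigma$ and is asymptotic to this ratio when the ratio is small.

In (b), the stated lower bound on $\beta_{\min}$ is $o(\sigma)$, and $\max_{j\in S^*}|N_j|\le\sqrt{2\log k}+\eps\Lambda/2$ with probability tending to one. So $|Z_j|\ge(1+\eps/3)T_K$ for all $j\in S^*$.

In (c), $T_K\sim\sqrt n\,b_K/\sigma=o(\sqrt n)$, and $\max_j|N_j|\le2\sqrt{\log p}=o(T_K)$ with probability tending to one. So $|\beta^*_j|\ge(1+\eps)b_K$ implies $|Z_j|\ge(1+\eps/2)T_K$, and $|\beta^*_j|\le(1-\eps)b_K$ implies $|Z_j|\le(1-\eps/2)T_K$.

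In both cases Theorem~\ref{thm:K}(a) gives the claim. \hfill$\blacksquare$

\end{document}
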